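# Almost Everywhere Divergence of Spherical Polynomial Interpolation of Nearly Minimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Spherical neural networks with one neuron per node can interpolate any continuous function at quasi-uniform nodes and converge to it uniformly. We show that spherical polynomials behave in the opposite way. Prescribe any node sets and any degrees tending to infinity, such that the number of nodes is asymptotic to the dimension of the polynomial space. Then there is a continuous function for which *every* sequence of interpolating polynomials, however it is selected, is unbounded at almost every point. The result holds on spheres of every dimension and on every compact subset of $\mathbb R^d$ of positive measure. It extends the Erdős–Vértesi theorem to several variables and to nonlinear methods. On the sphere it is sharp: any fixed proportion of spare coefficients allows uniform convergence for suitable nodes.

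**Keywords** Scattered data interpolation · Spherical harmonics · Spherical neural network · Almost everywhere divergence

**Mathematics Subject Classification** 41A05 · 41A10 · 41A63

## 1 Introduction

Measurements in geophysics and related fields are often values of an unknown function at scattered points of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. A basic test for an interpolation method is whether it recovers the function as the points fill the sphere, assuming nothing but continuity. One also wants to know how many coefficients the method needs in order to pass this test.

For networks, one coefficient per node is enough. Lin, Zeng and Xu [11] constructed, for a finite set $X\subset\mathbb S^d$, a spherical neural network (SNN) with $\#X$ sigmoidal neurons that interpolates a continuous function $f$ on $X$. They bounded its error by
$$C\tau_X^d\,\omega(f,h_X), \tag{1}$$
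where $h_X$ is the mesh norm, $\tau_X$ the mesh ratio and $\omega$ the modulus of continuity. Certain kernel interpolants also converge for all continuous functions at quasi-uniform nodes [8].

The classical alternative is the space $\Pi_n$ of spherical polynomials of degree at most $n$, whose dimension we denote by $N_n$. If $\#X=N_n$, the interpolation operators are unbounded in the uniform norm; see [20]. Narcowich and Ward [15] obtained near-best interpolants by raising the degree. Marzo and Ortega-Cerdà [13] showed that interpolation is stable at suitable nodes with $\#X\ge(1-\varepsilon)N_n$. Obstructions at the critical density were found by Marzo [12] and, for exponential bases on balls, by Ortega-Cerdà [16] and Wan [19]. Huang [9] studies sampling redundancy and norm divergence for linear polynomial reconstruction. These results concern norms, so they leave open that well-chosen interpolants converge at most points.

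More is known on an interval. Faber [7] proved that no nodes make Lagrange interpolation converge uniformly for all continuous functions. Erdős and Vértesi [6] proved that, for any nodes, it diverges almost everywhere for some continuous function. With $m$ suitable nodes and degree $(1+\varepsilon)m$, uniform convergence is possible [2,5]. Norms of linear interpolation operators with fewer spare coefficients were studied in [17]. A question in the collection of Erdős problems [3] asks whether, when $\varepsilon\to0$, some continuous function makes every choice of interpolants fail almost everywhere. The comparison with SNNs leads to the same question on the sphere.

**Problem.** Find sets $X_k\subset\mathbb S^d$ and degrees $n_k\to\infty$, with $\#X_k/N_{n_k}\to1$, such that every continuous $f$ has interpolants $P_k\in\Pi_{n_k}$ on $X_k$ that converge to $f$ at least on a set of positive measure.

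We prove that this problem has no solution. For any such nodes and degrees, there is a residual set of continuous functions for which every choice of interpolants satisfies
$$\limsup_{k\to\infty}|P_k(x)|=\infty\qquad\text{for almost every }x. \tag{2}$$
The polynomials may be chosen with full knowledge of $f$. They may even miss a prescribed proportion $o(1)$ of the data. The same theorem holds on balls, cubes, simplices and all other compact subsets of $\mathbb R^d$ of positive measure.

To our knowledge, (2) is new for $d\ge2$ even for Lagrange interpolation. On $[-1,1]$ it contains the theorem of [6] and answers the question in [3] affirmatively. We obtain no rate of divergence, and we make no claim about convergence in mean or in measure.

The proof rests on a dimension count. If $\ell_\lambda$ is a cardinal polynomial for the node $\lambda$ and $g$ is a polynomial of low degree, then $(g-g(\lambda))\ell_\lambda$ vanishes at all nodes. All these products therefore lie in a small space. This is a multivariate form of low displacement rank [10]. On the other hand, bounded interpolants for many sign patterns would make the $\ell_\lambda$, up to a perturbation of small rank, locally summable. We show that these two properties are incompatible.

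Section 2 fixes the setting and collects some facts about matrices. Section 3 shows that random signs have no bounded interpolant. Section 4 deduces (2), and Sect. 5 shows that the result is sharp on the sphere.

## 2 Preliminaries

Let $M\subset\mathbb R^D$ be an infinite compact set. Let $\Pi_n$ be the space of restrictions to $M$ of real polynomials of degree at most $n$, and put $N_n=\dim\Pi_n$. For large $n$, the number $N_n$ is a polynomial in $n$, the Hilbert polynomial. We denote its degree by $d$, so that $d\ge1$. Thus, for large $n$,
$$N_n\le Cn^d,\qquad N_{n+L}-N_n\le C\frac Ln N_n\quad(0\le L\le n). \tag{3}$$

Throughout, $\mu$ is a Borel probability measure on $M$ such that
$$\mu(B(z,r))\le Cr^d\qquad(z\in\mathbb R^D,\ r>0). \tag{4}$$
This covers $\mathbb S^d$ with normalized surface measure, and any compact subset of $\mathbb R^d$ of positive volume with normalized Lebesgue measure.

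A finite set $X\subset M$ is *$n$-independent* if all data on $X$ can be interpolated from $\Pi_n$.

Put $\gamma=(2e\max_M|x|)^{-1}$. If $|t|\le\gamma L$, then the Taylor polynomial $g_t$ of degree $L$ of $e^{\mathrm it\cdot x}$ satisfies
$$|g_t(x)-e^{\mathrm it\cdot x}|\le\frac{|t\cdot x|^{L+1}}{(L+1)!}\le2^{-L}\qquad(x\in M). \tag{5}$$
We also fix a Schwartz function $\chi(u)=\int_{|t|\le1}\varphi(t)e^{\mathrm it\cdot u}\,dt$ on $\mathbb R^D$, where $\varphi$ is smooth and supported in the unit ball, and $\chi(0)=1$.

For a complex matrix $H$, let $\|H\|$, $\|H\|_2$ and $\|H\|_1$ be the operator, Hilbert–Schmidt and trace norms. Let $s(H,\tau)$ be the number of singular values larger than $\tau$.

We will consider sequences of matrices with at most $N$ rows and columns, where $N\to\infty$. In the spirit of [18], we define the *asymptotic rank* of such a sequence by
$$\operatorname{rk}H:=\sup_{\tau>0}\ \limsup\frac{s(H,\tau)}N .$$
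It is at most $\limsup N^{-1}\operatorname{rank}H$. It does not increase on passing to submatrices or subsequences.

**Lemma 1** *The asymptotic rank has the following properties.*

(a) *$\operatorname{rk}(H+H')\le\operatorname{rk}H+\operatorname{rk}H'$. If $\|B\|_2^2=O(N)$, then $\operatorname{rk}(BH)$ and $\operatorname{rk}(HB)$ are at most $\operatorname{rk}H$.*

(b) *Suppose that for every $\eta>0$ there is a sequence $H'$ with $\operatorname{rk}H'\le r$ and $\limsup N^{-1}\|H-H'\|_2^2\le\eta$. Then $\operatorname{rk}H\le r$.*

(c) *If $\operatorname{rk}H=0$, then $H=F+G$ with $\operatorname{rank}F=o(N)$ and $\|G\|=o(1)$. If also $\|H\|_2^2=O(N)$, then $\|H\|_1=o(N)$.*

*Proof* By Weyl's inequalities, both $s(H+H',\tau+\tau')$ and $s(HH',\tau\tau')$ are at most $s(H,\tau)+s(H',\tau')$. Also $s(H,\tau)\le\|H\|_2^2/\tau^2$. These facts give (a) and (b).

For (c), let $\tau\to0$ so slowly that $s(H,\tau)=o(N)$, and split the singular value decomposition at $\tau$. Then $\|H\|_1\le(\operatorname{rank}F)^{1/2}\|H\|_2+N\tau$. □

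## 3 Interpolation of Random Signs

Let $X\subset M$ be finite, let $h\in\mathbb R^X$, and let $E\subset M$ be a Borel set. Given $n$, $A$ and $\varepsilon$, we call a sign vector $y\in\{-1,1\}^X$ *tame* if there is $P\in\Pi_n$ with the following two properties:

(T1) $P=h+y$ on an $n$-independent subset of $X$ with at least $(1-\varepsilon)N_n$ points.

(T2) $\mu\{x\in E:|P(x)|>A\}\le\varepsilon$.

**Theorem 1** *For all $A>0$ and $0<\alpha\le1$ there is $\varepsilon>0$, depending only on $A$, $\alpha$, $M$ and $\mu$, with the following property. If $n\ge1/\varepsilon$, $\#X\le(1+\varepsilon)N_n$ and $\mu(E)\ge\alpha$, then for every $h$ the proportion of tame sign vectors is at most $e^{-\varepsilon N_n}$.*

*Proof* Suppose not. Then there is a sequence of counterexamples with $A$ and $\alpha$ fixed, $\varepsilon\to0$ and $n\to\infty$. Write $N=N_n$. All limits refer to this sequence, and constants do not depend on the position in it. For each tame $y$, fix a polynomial $P_y$ and a set $X_y$ as in (T1) and (T2).

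*Step 1. Reduction to a matrix.* Choose $x_1,\dots,x_N$ independently according to $\mu|_E/\mu(E)$. Let $W(u)=u^{-1/2}(1+u)^{-d}$. By (4) and a dyadic decomposition, $\mathbb E\,W(n|x_i-z|)\le Cn^{-d}$ for every $z$. Hence, by (3), with probability at least $1/2$,
$$\sum_{i}\Big(\sum_{\lambda\in X}W(n|x_i-\lambda|)+\sum_{j\ne i}W(n|x_i-x_j|)\Big)\le CN. \tag{6}$$

For a fixed tame $y$, the probability that $|P_y(x_i)|>A$ for more than $\sqrt\varepsilon N$ indices is at most $\sqrt\varepsilon/\alpha$. We may therefore fix a sample that satisfies (6) and for which at least half of the tame vectors have at most $\sqrt\varepsilon N$ such indices.

There are only $e^{o(N)}$ possibilities for this set of indices. There are also only $e^{o(N)}$ possibilities for $X_y$, since $\#(X\setminus X_y)\le2\varepsilon N$. Select the most frequent pair. Replace $X$ by the selected set $X_y$, and restrict $h$ and the sign vectors to it. We obtain:

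- an $n$-independent set $X$ with $\#X=N-o(N)$;
- an index set $I$ with $\#I=N-o(N)$;
- a family $\mathcal Y\subset\{-1,1\}^X$ of proportion $e^{-o(N)}$;
- for each $y\in\mathcal Y$, a polynomial $P_y\in\Pi_n$ equal to $h+y$ on $X$, such that the vector $p_y=(P_y(x_i))_{i\in I}$ has all entries in $[-A,A]$.

Choose $\ell_\lambda\in\Pi_n$ with $\ell_\lambda(\lambda')=\delta_{\lambda\lambda'}$ for $\lambda,\lambda'\in X$, and put
$$T_0=(\ell_\lambda(x_i))_{i\in I,\ \lambda\in X}.$$
We have no bound on the entries of $T_0$. Let $V_0$ consist of the vectors $(P(x_i))_{i\in I}$, where $P\in\Pi_n$ vanishes on $X$. Then
$$\dim V_0=o(N),\qquad p_y-T_0(h+y)\in V_0\quad(y\in\mathcal Y). \tag{7}$$

Call $i\in I$ *$(R,K)$-regular* if the closed ball of radius $2R/n$ about $x_i$ contains at most $K$ nodes and at most $K$ sample points. Since $W$ is decreasing, (6) gives, for $R>0$ and positive integers $K$,
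$$\#\{(i,\lambda):n|x_i-\lambda|\le R\}\le\frac{CN}{W(R)},\qquad
\#\{i\text{ not }(R,K)\text{-regular}\}\le\frac{CN}{KW(2R)}. \tag{8}$$

*Step 2. Linearization.* Let $\xi$ be uniformly distributed on $\{-1,1\}^X$. Let $y=y(\xi)$ be a nearest point of $\mathcal Y$ in the Hamming distance, and put $z=y-\xi$. If $\bar\rho$ is the mean Hamming distance from $\xi$ to $\mathcal Y$, the bounded differences inequality [14] gives
$$e^{-o(N)}\le\mathbb P(\xi\in\mathcal Y)\le\exp(-2\bar\rho^{\,2}/\#X).$$
Consequently $\mathbb E|z|^2=4\bar\rho=o(N)$.

Define
$$T=\mathbb E[p_y\xi^{\top}],\qquad \Delta=\mathbb E[z\xi^{\top}].$$
The coordinates of $\xi$ are orthonormal random variables. Bessel's inequality, applied to each row, yields
$$\|T\|_2^2\le A^2N,\qquad\|\Delta\|_2^2=o(N). \tag{9}$$

By (7), the matrix $T-T_0(\mathrm{Id}+\Delta)$ has rank $o(N)$. Write $\Delta=F+G$ as in Lemma 1(c). Then $T_0-T(\mathrm{Id}+G)^{-1}$ has rank $o(N)$, while $\|T-T(\mathrm{Id}+G)^{-1}\|_2^2=o(N)$. Therefore
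$$\operatorname{rk}(T-T_0)=0. \tag{10}$$

*Step 3. Local summability.* We claim that for all fixed $R$ and $K$,
$$\sum_{i\ (R,K)\text{-regular}}\ \ \sum_{\lambda:\ n|x_i-\lambda|\le R}|T_{i\lambda}|\le2AN+o(N). \tag{11}$$
The point is that the constant $2A$ does not depend on $R$ or $K$.

For regular $i$, define the centered Riesz product
$$w_i=\prod_{\lambda:\ n|x_i-\lambda|\le R}\big(1+\operatorname{sgn}(T_{i\lambda})\,\xi_\lambda\big)-1,$$
and put $w_i=0$ for all other $i$. Then $\mathbb Ew_i=0$, $\mathbb E|w_i|\le2$ and $\mathbb Ew_i^2\le2^K$. The left side of (11) equals $\mathbb E\langle T\xi,w\rangle$.

The variables $w_i$ and $w_j$ are independent unless $n|x_i-x_j|\le2R$. Thus the covariance matrix of $w$ has norm at most $K2^K$. It follows that for every deterministic matrix $H$,
$$\mathbb E|Hw|^2\le K2^K\|H\|_2^2. \tag{12}$$

By (10), we can write $T_0=T+F'+G'$ with real matrices satisfying $\operatorname{rank}F'=o(N)$ and $\|G'\|=o(1)$. Let $\Theta$ be the orthogonal projection onto the span of $V_0$, the vector $T_0h$ and the range of $F'$. It has rank $o(N)$. By (7), the vector $p_y-T\xi-Tz-G'y$ lies in its range. With $\Theta'=\mathrm{Id}-\Theta$, we obtain
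$$\langle T\xi,w\rangle=\langle p_y,w\rangle+\langle T\xi-p_y,\Theta w\rangle-\langle z,T^{\top}\Theta'w\rangle-\langle G'y,\Theta'w\rangle .$$

The first term on the right has expectation at most $2AN$. In each of the other three inner products, one vector has mean square norm $O(N)$ and the other has mean square norm $o(N)$, by Step 2 and (12). The small vectors are $\Theta w$, $z$ and $G'y$, respectively. The Cauchy–Schwarz inequality now proves (11).

*Step 4. A rank bound.* For a function $\kappa$ on $\mathbb R^D$, let $\kappa\circ T$ be the matrix with entries $\kappa(n(x_i-\lambda))T_{i\lambda}$. Suppose that
$$\kappa(u)=\int_{|t|\le\delta}e^{\mathrm it\cdot u}\,d\nu(t),\qquad\kappa(0)=0,$$
where $\nu$ is a fixed complex measure and $0<\delta\le\gamma/2$. We claim that
$$\operatorname{rk}(\kappa\circ T)\le C_1\delta, \tag{13}$$
with $C_1$ depending only on $M$.

First consider a sum
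$$\kappa'(u)=\sum_{j=1}^qc_j(e^{\mathrm it_j\cdot u}-1),\qquad |t_j|\le\delta.$$
Here $q$ is fixed and the $c_j$ are bounded, but $c_j$ and $t_j$ may vary along the sequence. Let $L=\lceil\delta n/\gamma\rceil$. With the polynomials from (5), put
$$\Psi(x,\lambda)=\sum_{j=1}^qc_j\big(g_{nt_j}(x)-g_{nt_j}(\lambda)\big)e^{-\mathrm int_j\cdot\lambda}.$$

For every $\lambda\in X$, the polynomial $\Psi(\cdot,\lambda)\ell_\lambda$ has degree at most $n+L$ and vanishes on all of $X$. By (3), the matrix $(\Psi(x_i,\lambda)\ell_\lambda(x_i))$ therefore has rank at most
$$N_{n+L}-\#X\le(C_1\delta+o(1))N.$$

Replacing $\ell_\lambda(x_i)$ by $T_{i\lambda}$ changes this matrix by a sum of $2q$ matrices. Each is $T-T_0$ multiplied on the two sides by bounded diagonal matrices, so each has asymptotic rank zero by (10). Moreover, $\Psi(x,\lambda)-\kappa'(n(x-\lambda))\to0$ uniformly on $M\times M$. By (9) and Lemma 1, the bound (13) holds for $\kappa'$.

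For general $\kappa$ we use Maurey's sampling argument, as in [1]. Since $\kappa(0)=0$, we have $\kappa(u)=\int(e^{\mathrm it\cdot u}-1)\,d\nu(t)$. Draw $t_1,\dots,t_q$ independently from $|\nu|/\|\nu\|$, and set $c_j=q^{-1}\|\nu\|\frac{d\nu}{d|\nu|}(t_j)$. Then $\mathbb E|\kappa'(u)-\kappa(u)|^2\le4\|\nu\|^2/q$ for every $u$. For each member of the sequence, some choice of the $t_j$ thus gives
$$\|(\kappa'-\kappa)\circ T\|_2^2\le4\|\nu\|^2A^2N/q.$$
Since $q$ is arbitrary, Lemma 1(b) proves (13).

*Step 5. Entries near the diagonal.* We claim that there are $R,b,c>0$ such that, along a subsequence, at least $cN$ rows of $T$ contain an entry with
$$n|x_i-\lambda|\le R,\qquad|T_{i\lambda}|\ge b. \tag{14}$$

Suppose instead that, for all $R$ and $b$, only $o(N)$ rows contain such an entry. Fix $0<\delta\le\gamma/2$ and delete these rows from $\chi(\delta\,\cdot)\circ T$. By (8) and (9), the squared Hilbert–Schmidt norm of what remains is at most
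$$\frac{Cb^2N}{W(R)}+A^2N\sup_{|u|>R}|\chi(\delta u)|^2.$$
Taking first $R$ large and then $b$ small, we find from Lemma 1(b) that $\operatorname{rk}(\chi(\delta\,\cdot)\circ T)=0$. Now (13), applied to $1-\chi(\delta\,\cdot)$, gives $\operatorname{rk}T\le C_1\delta$. Since $\delta$ is arbitrary, $\operatorname{rk}T=0$. By (10), also $\operatorname{rk}T_0=0$.

Integrating (5) with $L=n$, we obtain for each $j\in I$ a complex polynomial $Q_j$ of degree at most $n$ such that
$$|Q_j(x)-\chi(\gamma n(x-x_j))|\le C2^{-n}\qquad(x\in M).$$
Put $S=(Q_j(\lambda))_{\lambda,j}$ and $S'=(Q_j(x_i))_{i,j}$. Since $|\chi(\gamma u)|^2\le CW(|u|)$, inequality (6) shows that $\|S\|_2^2$ and $\|S'\|_2^2$ are $O(N)$.

The columns of $S'-T_0S$ lie in the complexification of $V_0$. Hence $\operatorname{rk}S'=0$, and Lemma 1(c) gives $\operatorname{tr}S'=o(N)$. But $\operatorname{tr}S'=\#I+o(1)$. This contradiction proves the claim.

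Choose one entry as in (14) in each of these rows. By (8), we can fix $\beta>0$ small and $K$ large so that at least $cN/2$ of these rows are $(R,K)$-regular and have no node within distance $\beta/n$ of $x_i$. Each column is chosen by at most $K$ of the remaining rows, and we keep one row for each chosen column. In every remaining pair, some coordinate of $n(x_i-\lambda)$ has modulus at least $\beta/\sqrt D$.

Passing to a subsequence, we obtain a coordinate index $a$, constants $b',c'>0$, and a set $\mathcal M$ of at least $c'N$ pairs $(i,\lambda)$. No two of these pairs share a row or a column, and
$$n|x_i-\lambda|\le R,\qquad|n(x_i-\lambda)_a\,T_{i\lambda}|\ge b'\qquad((i,\lambda)\in\mathcal M). \tag{15}$$

*Step 6. The contradiction.* Put
$$\kappa_j(u)=2^{-j}u_a\,\chi(2^{-j}u).$$
Since $\chi$ decays rapidly, $\sum_j|\kappa_j(u)|\le C_2$ for all $u$. Choose $j_0$ so that, for all $j>j_0$, we have $2^{-j}\le\gamma/2$ and $|\chi(2^{-j}u)|\ge1/2$ whenever $|u|\le R$.

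Let $0<\eta<c'/6$. Make the following choices in order:

- an integer $J$ with $3AC_2/J\le\eta^2$;
- a radius $R_1$ such that $|\kappa_j(u)|\le\eta2^{-j}$ for $|u|>R_1$ and $j_0<j\le j_0+J$;
- an integer $K_1$ such that at most $\eta N$ rows are not $(R_1,K_1)$-regular.

Call an entry *near* if $n|x_i-\lambda|\le R_1$. By (11) and the bound on $\sum_j|\kappa_j|$, there is $j\in(j_0,j_0+J]$ such that the near entries of $\kappa_j\circ T$ in the $(R_1,K_1)$-regular rows have absolute sum at most $\eta^2N$. Pass to a subsequence on which $j$ is constant, and put $\delta=2^{-j}$.

Delete the irregular rows of $\kappa_j\circ T$. Then delete every row and every column in which the near entries have absolute sum larger than $\eta$. In total, at most $3\eta N$ rows and columns are removed. Write the resulting matrix as $B=B_1+B_2$, where $B_1$ contains the near entries. The Schur test, (9) and (13) give, respectively,
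$$\|B_1\|\le\eta,\qquad\|B_2\|_1\le\sqrt N\|B_2\|_2\le\eta\delta AN,\qquad\operatorname{rk}B\le C_1\delta.$$

The sum of the $r$ largest singular values is a norm. Using it with $r=s(B,\tau)$, we get
$$\|B\|_1\le s(B,\tau)\|B_1\|+\|B_2\|_1+\tau N$$
for every $\tau>0$. Therefore
$$\limsup N^{-1}\|B\|_1\le(C_1+A)\eta\delta.$$

On the other hand, at least $c'N/2$ pairs of $\mathcal M$ survive the deletions. By (15), their entries in $B$ have modulus at least $b'\delta/2$. They lie in distinct rows and columns, so
$$\|B\|_1\ge b'c'\delta N/4.$$
Thus $b'c'\le4(C_1+A)\eta$. The constants $b'$, $c'$ and $C_1$ were fixed before $\eta$, so this is false for small $\eta$. The proof of Theorem 1 is complete. □

Theorem 1 requires no separation of the nodes and no regularity of $E$. This uniformity in $E$ will allow us to apply it repeatedly with the same $\varepsilon$.

## 4 Divergence Almost Everywhere

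For most sign vectors, Theorem 1 forces every interpolant to be large on a part of $E$ of measure $\varepsilon$. We now use finitely many degrees in succession to exhaust almost all of $M$. A subset of $C(M)$ is called *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

We need the following standard consequence of Dudley's results [4, Sect. 7]. Sets defined by a bounded number of polynomial inequalities of bounded degree form a Vapnik–Chervonenkis class, and every such class is totally bounded in $L^1(\mu)$.

**Lemma 2** *Fix degrees $l_1,\dots,l_q$ and a number $t>0$. The family of sets*
$$\{x\in M:|P_1(x)|\le t,\dots,|P_q(x)|\le t\},\qquad P_j\in\Pi_{l_j},$$
*is totally bounded for the distance $\mu(E\triangle E')$.*

**Theorem 2** *Let $M$ and $\mu$ be as in Sect. 2. Let $X_k\subset M$ be finite sets, and let $n_k$ and $m_k$ be integers such that*
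$$n_k\to\infty,\qquad \frac{\#X_k}{N_{n_k}}\to1,\qquad\frac{m_k}{N_{n_k}}\to1.$$
*Then there is a residual set of functions $f\in C(M)$ with the following property. If, for all large $k$, the polynomial $P_k\in\Pi_{n_k}$ agrees with $f$ at $m_k$ or more points of $X_k$, then*
$$\limsup_{k\to\infty}|P_k(x)|=\infty\qquad\text{for }\mu\text{-almost every }x\in M.$$

*Proof* Call $P\in\Pi_{n_k}$ *$k$-admissible for $f$* if it agrees with $f$ on an $n_k$-independent subset of $X_k$ with at least $m_k$ points.

If $Y\subset X_k$ is not $n_k$-independent, the functions that can be interpolated on $Y$ from $\Pi_{n_k}$ form a proper closed subspace of $C(M)$. There are countably many such subspaces. For $f$ outside their union, which is meagre, every $P_k$ in the statement is $k$-admissible.

For a positive integer $s$, let $G_s$ be the set of all $f$ with the following property. There are finitely many indices $s\le k_1<\dots<k_q$ such that every choice of $k_j$-admissible polynomials $P_{k_j}$ satisfies
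$$\mu\Big\{x:\max_{j\le q}|P_{k_j}(x)|\le s\Big\}<\frac1s .$$

Suppose that $f\in\bigcap_sG_s$ and that $P_k$ is $k$-admissible for $k\ge k_0$. The sets $\{\sup_{k\ge k_0}|P_k|\le s\}$ increase with $s$, and they have measure less than $1/s$ for $s\ge k_0$. Hence they are all null. It therefore suffices to show that each $G_s$ has dense interior.

Fix $h\in C(M)$ and $\rho>0$. Take $\varepsilon$ from Theorem 1 with
$$A=(s+1)/\rho,\qquad\alpha=1/s,$$
and fix an integer $q>2/\varepsilon$. We choose indices $k_j$ and sign vectors $y^{(j)}$ on $X_{k_j}$ for $j=1,\dots,q$.

Suppose that $k_1,\dots,k_{j-1}$ have been chosen. Let $\mathcal E_j$ be the family of all sets of measure at least $\alpha$ that have the form
$$\bigcap_{i<j}\{|Q_i|\le s+1\},\qquad Q_i\in\Pi_{n_{k_i}}.$$
In particular, $\mathcal E_1=\{M\}$. By Lemma 2, this family has a finite $\varepsilon/2$-net $\mathcal E_j'\subset\mathcal E_j$.

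Put $Y_j=\bigcup_{i<j}X_{k_i}$. Choose $k=k_j\ge s$, larger than the previous indices, such that
$$n_k\ge1/\varepsilon,\qquad\#X_k\le(1+\varepsilon)N_{n_k},$$
$$m_k-\#Y_j\ge(1-\varepsilon)N_{n_k},\qquad\#\mathcal E_j'\cdot e^{-\varepsilon N_{n_k}}<1.$$
Apply Theorem 1 with $h/\rho$ in place of $h$. It gives a sign vector $y^{(j)}$ on $X_{k_j}$ that is not tame for any $E\in\mathcal E_j'$.

After $q$ steps, take $g\in C(M)$ with $\|g\|_\infty\le1$ and $g=y^{(j)}$ on $X_{k_j}\setminus Y_j$ for every $j$. This is possible because these finite sets are disjoint. Put $f=h+\rho g$.

Let $P_{k_j}$ be any admissible polynomials for $f$, and define
$$E_0=M,\qquad E_j=E_{j-1}\cap\{|P_{k_j}|\le s+1\}.$$
The polynomial $P_{k_j}/\rho$ satisfies (T1) for $y^{(j)}$, even after the nodes in $Y_j$ are discarded. Since $y^{(j)}$ is not tame, (T2) must fail. That is,
$$\mu\{x\in E:|P_{k_j}(x)|>s+1\}>\varepsilon\qquad(E\in\mathcal E_j').$$
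If $\mu(E_{j-1})\ge\alpha$, then $E_{j-1}$ is within $\varepsilon/2$ of a member of $\mathcal E_j'$, and so
$$\mu(E_j)\le\mu(E_{j-1})-\varepsilon/2.$$
This cannot happen $q$ times. Therefore $\mu(E_q)<1/s$.

Finally, the sets $X_{k_1},\dots,X_{k_q}$ have only finitely many independent subsets. Hence there is $\Lambda<\infty$ such that data bounded by $1$ on any of them have an interpolant, of the corresponding degree, bounded by $\Lambda$ on $M$. If $\|f'-f\|_\infty<1/\Lambda$, then every $k_j$-admissible polynomial for $f'$ is within $1$ of a $k_j$-admissible polynomial for $f$. Thus $f'\in G_s$.

So $f$ is an interior point of $G_s$, and $\|f-h\|_\infty\le\rho$. This completes the proof of Theorem 2. □

Exact interpolation is the case $m_k=\#X_k$. If also $\#X_k=N_{n_k}$, we obtain the multivariate Erdős–Vértesi theorem.

**Corollary 1** *Let $d\ge1$, and let $M$ be $\mathbb S^d$ or a compact subset of $\mathbb R^d$ of positive measure. For each $n$, let $I_n$ be Lagrange interpolation onto $\Pi_n$ at an arbitrary unisolvent subset of $M$. Then there is $f\in C(M)$ such that $\limsup_n|I_nf(x)|=\infty$ almost everywhere on $M$.*

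## 5 The Sharp Threshold on the Sphere

Let $M=\mathbb S^d$, let $\theta(x,z)$ be the geodesic distance, and put
$$\omega(f,t)=\max_{\theta(x,z)\le t}|f(x)-f(z)|.$$
The next theorem determines how many interpolation conditions are compatible with convergence. The implication from (a) to (b) uses the construction of Marzo and Ortega-Cerdà [13], and we include it for completeness. The new assertion is that (c) implies (a).

**Theorem 3** *Let $d\ge1$, $n_k\to\infty$ and $1\le m_k\le N_{n_k}$. The following statements are equivalent.*

(a) *$\limsup_k m_k/N_{n_k}<1$.*

(b) *There are sets $X_k\subset\mathbb S^d$ of $m_k$ points and a constant $C$ such that every $f\in C(\mathbb S^d)$ has, for all large $k$, an interpolant $P_k\in\Pi_{n_k}$ on $X_k$ with*
$$\|f-P_k\|_\infty\le C\,\omega(f,1/n_k).$$

(c) *There are sets $X_k\subset\mathbb S^d$ of $m_k$ points such that every $f\in C(\mathbb S^d)$ has, for all large $k$, interpolants $P_k\in\Pi_{n_k}$ on $X_k$ with $\limsup_k|P_k(x)|<\infty$ on a set of positive measure.*

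*Proof* Clearly (b) implies (c). If (a) fails, then $m_k/N_{n_k}\to1$ along a subsequence. Theorem 2, applied to this subsequence, shows that (c) fails.

Now assume (a). Choose $0<\eta<1/3$ with $(1-\eta)^d>\limsup m_k/N_{n_k}$. Write $n=n_k$ and $l=\lfloor(1-\eta)n\rfloor$. For large $k$ we have $N_l\ge m_k$.

Let $Z$ be a set of $N_l$ points that maximizes the modulus of the interpolation determinant for $\Pi_l$. Its cardinal polynomials satisfy $|\ell_z|\le1$. Bernstein's inequality on great circles then shows that distinct points of $Z$ are at distance at least $1/l$. Hence a cap of radius $r$ contains at most $C(1+nr)^d$ points of $Z$.

Put $b=\lfloor\eta n/(d+1)\rfloor$ and
$$\Phi(x,z)=\left(\frac{\sin(b\,\theta(x,z)/2)}{b\sin(\theta(x,z)/2)}\right)^{2d+2}.$$
This is a polynomial in $x\cdot z$ of degree at most $\eta n$. It satisfies
$$\Phi(x,x)=1,\qquad0\le\Phi(x,z)\le C(1+n\theta(x,z))^{-2d-2},$$
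where $C$ depends on $d$ and $\eta$. Define
$$P_k(x)=\sum_{z\in Z}f(z)\,\ell_z(x)\,\Phi(x,z).$$
Then $P_k\in\Pi_n$, and $P_k$ interpolates $f$ on $Z$.

Since $\Phi(x,\cdot)\in\Pi_l$, we have $\sum_z\ell_z(x)\Phi(x,z)=\Phi(x,x)=1$. Therefore
$$|P_k(x)-f(x)|\le\omega(f,1/n)\sum_{z\in Z}(1+n\theta(x,z))\,\Phi(x,z)\le C\,\omega(f,1/n).$$
Any $m_k$ points of $Z$ can serve as $X_k$. This proves (b). □

Thus an estimate of the form (1), which the SNNs of [11] attain with exactly one neuron per node, costs spherical polynomials a fixed positive proportion of extra coefficients. Any such proportion suffices for suitable nodes. If the proportion tends to zero, no choice of nodes or interpolants prevents almost everywhere divergence for some continuous function.

## References

1. Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans Inf Theory 39:930–945
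2. Bernstein SN (1932) Sur une modification de la formule d'interpolation de Lagrange. Commun Soc Math Kharkov 5:49–57
3. Bloom TF (ed) Erdős problems, Problem 1152. https://www.erdosproblems.com/1152
4. Dudley RM (1978) Central limit theorems for empirical measures. Ann Probab 6:899–929
5. Erdős P, Kroó A, Szabados J (1989) On convergent interpolatory polynomials. J Approx Theory 58:232–241
6. Erdős P, Vértesi P (1980) On the almost everywhere divergence of Lagrange interpolatory polynomials for arbitrary system of nodes. Acta Math Acad Sci Hungar 36:71–89; correction (1981) 38:263
7. Faber G (1914) Über die interpolatorische Darstellung stetiger Funktionen. Jahresber Dtsch Math-Ver 23:192–210
8. Hangelbroek T, Narcowich FJ, Ward JD (2010) Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J Math Anal 42:1732–1760
9. Huang X (2026) Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844
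10. Kailath T, Kung SY, Morf M (1979) Displacement ranks of matrices and linear equations. J Math Anal Appl 68:395–407
11. Lin SB, Zeng JS, Xu ZB (2014) Error estimate for spherical neural networks interpolation. Neural Process Lett. doi:10.1007/s11063-014-9361-x
12. Marzo J (2007) Marcinkiewicz–Zygmund inequalities and interpolation by spherical harmonics. J Funct Anal 250:559–587
13. Marzo J, Ortega-Cerdà J (2010) Equidistribution of Fekete points on the sphere. Constr Approx 32:513–521
14. McDiarmid C (1989) On the method of bounded differences. In: Surveys in combinatorics 1989. Cambridge University Press, Cambridge, pp 148–188
15. Narcowich FJ, Ward JD (2002) Scattered data interpolation on spheres: error estimates and locally supported basis functions. SIAM J Math Anal 33:1393–1410
16. Ortega-Cerdà J (2026) There are no Riesz bases of exponentials in balls and triangles. arXiv:2609.18426
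17. Shekhtman B (1988) On the norms of interpolating operators. Israel J Math 64:39–48
18. Tyrtyshnikov EE (1996) A unifying approach to some old and new theorems on distribution and clustering. Linear Algebra Appl 232:1–43
19. Wan Z (2026) Sets with no Riesz bases of exponentials. arXiv:2609.16674
20. Womersley RS, Sloan IH (2001) How good can polynomial interpolation on the sphere be? Adv Comput Math 14:195–226
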